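# A One-Step Proof of the Error Bound for Optimistic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic agent can act well on a false hypothesis for as long as its predictions come true. Sunehag and Hutter turned this into an error bound that is linear in the number of deterministic laws from which the agent builds its hypotheses. We derive their bound from one inequality: after a correct prediction, the amount by which the agent overestimated its return is at most the discount factor times the amount by which it now does. The proof needs no time-consistency lemma, no truncated values and no commitment to a plan. It gives the best possible number of errors per law, and shows that the published constant needs rounding at coarse accuracies. We also prove the companion theorem on countable classes with an explicit constant.

**Keywords:** Optimism, Reinforcement Learning, Error Bounds, Deterministic Laws

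## Introduction

People tend to expect more of the future than the evidence supports (Taylor and Brown, 1988), and learning algorithms are often given the same bias to make them explore (Szita and Lőrincz, 2008). Sunehag and Hutter (2014) model this with two processes. One maintains a finite set of hypotheses, and the other acts on the hypothesis that promises most. They prove two results. Their Theorem 11 concerns a countable class of environments introduced under a budget, with discount factor zero. Their Theorem 16, which we take as the main theorem, allows any discount factor and bounds the number of errors by a multiple of the number of laws that generate the class.

The proof of Theorem 16 defers to the argument for finite classes in Sunehag and Hutter (2012, Lemma 2 and Theorem 3). That argument has three stages. It splices policies to show that an optimistic plan remains optimistic until contradicted. It then compares truncated values over a window in which the plan is held fixed. Finally, it counts the windows that contain a contradiction. It is written for an agent that keeps its plan, and the extension to agents that choose afresh at each step is asserted there without proof.

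We keep the final count and replace the first two stages by a one-step inequality. There is no need to show that the old plan is still the best. It is enough that the old plan is still available, since the new choice then promises at least as much. This covers arbitrary tie-breaking, replanning and newly added hypotheses at once.

One-step recursions for the difference between optimistic and actual value are standard in regret analysis for Markov decision processes (see Neu and Pike-Burke, 2020). The closest to ours is that of Liu and Su (2020), who track the same difference for discounted Q-learning, with additional terms for estimation error. Wen and Van Roy (2017) charge errors to progress in eliminating hypotheses in deterministic episodic systems. Our contribution is the observation that the bare recursion replaces the time-consistency argument in the present setting. The framework is developed further in Sunehag and Hutter (2015). As we recall, that article treats asymptotic optimality of the replanning agent in an appendix, so we claim no priority for allowing replanning. Our comparison of proofs is with the 2012 and 2014 texts.

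**Outline.** After fixing notation, we describe the agents and prove the one-step inequality. We then treat countable classes and end with laws. The proof of the main theorem consists of Lemma 3 and the proof of Theorem 8.

**General Reinforcement Learning.** Actions, observations and rewards lie in finite sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$. At step $t=0,1,\dots$ the agent has seen a history $h_t\in\mathcal H$, takes an action $a_t$ and receives $(o_{t+1},r_{t+1})$. Appending these to $h_t$ gives $h_{t+1}$. A deterministic environment is a map $\nu:\mathcal H\times\mathcal A\to\mathcal O\times\mathcal R$, and a policy is a map $\pi:\mathcal H\to\mathcal A$. The true environment is $\mu$.

Fix $0\le\gamma<1$. The value $V_\nu^\pi(h)$ is the discounted sum of the rewards obtained by following $\pi$ in $\nu$ after $h$. It lies in $[0,\frac1{1-\gamma}]$, and splitting off its first term gives

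$$V_\nu^\pi(h)=r+\gamma V_\nu^\pi(haor),\qquad a=\pi(h),\quad (o,r)=\nu(h,a). \tag{1}$$

We write $V_\nu^*=\max_\pi V_\nu^\pi$. The maximum exists because the return is continuous on the compact space of action sequences.

## Optimistic agents with changing classes

### Hypotheses and Decisions

**Definition 1** (Optimistic agent). *A hypothesis generating function assigns to the history $h_t$ a finite set $G_t=g(h_t)$ of deterministic environments. A policy $\pi^\circ$ is optimistic for $g$ if, whenever $G_t\ne\emptyset$, it takes the action $a_t=\pi_t(h_t)$ for some pair*

$$(\pi_t,\nu_t)\in\arg\max_{\pi,\ \nu\in G_t}V_\nu^\pi(h_t).$$

*If $G_t$ is empty, the action is arbitrary.*

This is the agent of Sunehag and Hutter (2014), except that we pass the history as an argument where they condition the environments on it. From now on, $h_t$ is the history produced by $\pi^\circ$ in $\mu$. The agent's loss at time $t$ is

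$$\Delta_t:=V_\mu^*(h_t)-V_\mu^{\pi^\circ}(h_t)\ge0.$$

**Definition 2** (Surprise). *Step $t$ is confirmed if $G_t\neq\emptyset$, the chosen environment $\nu_t$ predicts $(o_{t+1},r_{t+1})$ correctly, and $\nu_t\in G_{t+1}$. Any other step is a surprise.*

### Error Analysis

A large loss can only occur shortly before a surprise. For $\varepsilon>0$, let

$$d:=\min\{k\ge1:\ \gamma^k<\varepsilon(1-\gamma)\}. \tag{2}$$

**Lemma 3.** *If $\mu\in G_t$ and steps $t,\dots,t+d-1$ are confirmed, then $\Delta_t<\varepsilon$.*

*Proof.* Let $D_i:=V_{\nu_i}^{\pi_i}(h_i)-V_\mu^{\pi^\circ}(h_i)$ be the promised return minus the actual return. If step $i$ is confirmed, then $(\pi_i,\nu_i)$ is still a candidate at time $i+1$, so (1) gives

$$V_{\nu_i}^{\pi_i}(h_i)=r_{i+1}+\gamma V_{\nu_i}^{\pi_i}(h_{i+1})\le r_{i+1}+\gamma V_{\nu_{i+1}}^{\pi_{i+1}}(h_{i+1}).$$

Subtracting $V_\mu^{\pi^\circ}(h_i)=r_{i+1}+\gamma V_\mu^{\pi^\circ}(h_{i+1})$ yields $D_i\le\gamma D_{i+1}$. Since $\mu$ is a candidate at time $t$,

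$$\Delta_t\le D_t\le\gamma^dD_{t+d}\le\frac{\gamma^d}{1-\gamma}<\varepsilon.\qquad\square$$

**Classes that grow under a budget.** Let $\gamma=0$, so that values are immediate rewards. Time $i$ is an *error* if $\Delta_i>0$. It is an *inconfidence point* if two members of $G_i$ predict different rewards for $a_i$. Let $m_t$ and $n_t$ count the errors and the inconfidence points among the times $i<t$.

**Definition 4** (Generation under a budget). *Let $\mathcal M$ be a countable class of deterministic environments, consisting of a finite initial class $G_0$ and further members $\rho_1,\rho_2,\dots$. Let $N:\mathbb N\to\mathbb N$ be non-decreasing and unbounded. A time $t\ge1$ is under budget if $n_t<N(t)$. We form $G_t$ by deleting the contradicted members of $G_{t-1}$ and, if $t$ is the $k$-th time under budget, adding $\rho_k$ (if it exists).*

The following is Theorem 11 of Sunehag and Hutter (2014) with explicit times. Their proof is already short, and we use its two observations about inconfidence points. The only change is a direct count in place of an argument by contradiction.

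**Theorem 5** (Countable classes). *Let $\gamma=0$ and $\mu\in\mathcal M$, and let $\pi^\circ$ be optimistic for the classes in Definition 4. Put $T_k:=\min\{t\ge1:N(t)\ge|G_0|+k\}$.*

*(i) We have $n_t<N(t)$ infinitely often, and the $k$-th such time is less than $T_k+k$.*

*(ii) For all $t$ we have $m_t\le n_t+C$, where $C$ is the time at which $\mu$ is introduced. Here $C=0$ if $\mu\in G_0$, and $C<T_k+k$ if $\mu=\rho_k$.*

*Proof.* At an inconfidence point some member of the class predicts wrongly and is deleted for good. If fewer than $k$ times before $t$ were under budget, we therefore have $n_t<|G_0|+k$. So from $T_k$ onwards every time is under budget until there have been $k$ such times. This proves (i) and the bound on $C$.

The true environment is never deleted. At an error $i\ge C$, the reward that $\mu$ gives for $a_i$ is below $V_\mu^*(h_i)$, while by optimism the reward that $\nu_i$ predicts is at least $V_\mu^*(h_i)$. Hence $i$ is an inconfidence point. There are at most $C$ earlier errors, which proves (ii). $\square$

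Sunehag and Hutter include time $t$ in both counts, which makes $G_t$ and $n_t$ depend on each other. However that dependence is resolved, it adds at most one to $n_t$, and the same proof applies with $|G_0|+1$ in place of $|G_0|$.

**Remark 6** (Growing classes with $\gamma>0$). Adding an environment never causes a surprise. Consider any schedule of additions in which environments leave exactly when contradicted and do not return. Suppose that $\mu$ enters at time $C<t$, and let $I_t:=|G_0\cup\dots\cup G_{t-1}|$. Each surprise in $[C,t)$ removes an environment other than $\mu$, so there are at most $I_t-1$ of them. By Lemma 3 each accounts for at most $d$ times $i\in[C,t)$ with $\Delta_i\ge\varepsilon$, and all later surprises together account for fewer than $d$. Hence

$$|\{i<t:\Delta_i\ge\varepsilon\}|\le C+d\,I_t.$$

The discussion preceding Theorem 11 in Sunehag and Hutter (2014) charges each new environment two horizons, one for its arrival and one for its removal. The first charge is unnecessary.

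## Classes Generated by Laws

We now regard the observation and reward together as a feature vector in $\prod_{j=1}^m\mathcal O_j$. The symbol $\perp$ marks a feature that is left unpredicted.

**Definition 7** (Laws and their environments). *A law is a map $\tau:\mathcal H\times\mathcal A\to\prod_{j=1}^m(\mathcal O_j\cup\{\perp\})$. A set $S$ of laws is coherent and complete if, for every history, action and feature, exactly one law in $S$ makes a prediction. These predictions define an environment $\nu(S)$. For a set $\mathcal T$ of laws, $\mathcal M(\mathcal T)$ consists of the environments $\nu(S)$ with $S\subseteq\mathcal T$ coherent and complete.*

We can now prove the main theorem, Theorem 16 of Sunehag and Hutter (2014).

**Theorem 8** (Error bound for laws). *Let $\mathcal T$ be a finite set of laws, let $\mu\in\mathcal M(\mathcal T)$, and let $l$ be the least size of a coherent and complete subset of $\mathcal T$. Let $\mathcal T_t$ consist of the laws in $\mathcal T$ that have made no wrong prediction along $h_t$, and let $\pi^\circ$ be optimistic for $G_t=\mathcal M(\mathcal T_t)$. For every $\varepsilon>0$,*

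$$\bigl|V_\mu^{\pi^\circ}(h_t)-\max_\pi V_\mu^\pi(h_t)\bigr|<\varepsilon$$

*holds with at most $(|\mathcal T|-l)\,d$ exceptional times $t$, where $d$ is given by (2).*

*Proof.* Write $\mu=\nu(S)$. The laws in $S$ are never wrong, so $\mu\in G_t$ for all $t$, and $\mathcal T_t$ shrinks at most $|\mathcal T|-|S|\le|\mathcal T|-l$ times. If $\mathcal T_{t+1}=\mathcal T_t$, then the laws that make up $\nu_t$ all predicted correctly and $G_{t+1}=G_t$, so step $t$ is confirmed. Thus there are at most $|\mathcal T|-l$ surprises. By Lemma 3, every exceptional time is one of $s-d+1,\dots,s$ for some surprise $s$. $\square$

**Comparison with the published constant.** Let $0<\varepsilon<\frac1{1-\gamma}$, the range in which the published horizon is positive. The bound of Sunehag and Hutter is $(|\mathcal T|-l)H$, where

$$H:=\frac{L}{1-\gamma},\qquad L:=-\ln\bigl(\varepsilon(1-\gamma)\bigr)>0.$$

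For $\gamma>0$, put $x=1-\gamma$. Since $k\le2^{k-1}$,

$$-\ln\gamma=\sum_{k\ge1}\frac{x^k}{k}\ge\sum_{k\ge1}\frac{x^k}{2^{k-1}}=\Bigl(\frac1x-\frac12\Bigr)^{-1}.$$

By (2) we have $\gamma^{d-1}\ge e^{-L}$, and therefore

$$d-1\le\frac{L}{-\ln\gamma}\le H-\frac L2.$$

The inequality $d-1\le H-L/2$ also holds for $\gamma=0$, where $d=1$ and $H=L$. It follows that $d\le\lceil H\rceil$ always, and that $d\le H$ whenever $\varepsilon(1-\gamma)\le e^{-2}$. For larger $\varepsilon$ it can happen that $d>H$. The next example shows that the unrounded bound is then false.

**Example 9** (The factor $d$ is optimal). We use a delayed version of the familiar choice between heaven and hell. Let $\mathcal A=\mathcal R=\{0,1\}$, with the reward as the only feature. For $b\in\{0,1\}$, the law $\tau_b$ predicts reward $0$ at all steps before $d$. From step $d$ onwards it predicts reward $1$ if $a_d=b$, and reward $0$ otherwise. Each law is complete by itself, so $\mathcal T=\{\tau_0,\tau_1\}$ has $|\mathcal T|-l=1$.

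Any deterministic agent takes the same action $a_d$ in both environments. Let the true law be $\tau_{1-a_d}$. The agent then earns nothing, and

$$\Delta_t=\frac{\gamma^{d-t}}{1-\gamma}\ge\frac{\gamma^{d-1}}{1-\gamma}\ge\varepsilon\qquad(t=1,\dots,d),$$

with $0^0=1$. So there are $d$ exceptional times. For instance, $\gamma=\frac12$ and $\varepsilon=0.9$ give $d=2$, whereas $H<1.6$.

The published bound therefore holds for all sets of laws exactly when $d\le H$. Theorem 8 implies it for every such pair $(\gamma,\varepsilon)$, and gives the correct factor for all other pairs.

## Conclusions

The error bound for optimistic agents follows from the fact that a confirmed plan remains available. The agent's overestimate then satisfies $D_t\le\gamma D_{t+1}$, and since it is bounded, it can be large only shortly before a surprise. What remains is to count surprises, and each one costs a law or an environment. The argument does not depend on how ties are broken, how often the plan changes or when new hypotheses arrive.
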